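# Identifiability in Deep Evidential Regression under Joint Feature Learning: Exact Boundaries for Networks of Any Size

Claude

*Autonomous unpublished manuscript*

## Abstract

The Student-$t$ predictive of Deep Evidential Regression (DER) sees the evidence $\nu$ and the scale $\beta$ only through $q=\beta(1+1/\nu)$. Softplus heads were recently shown to separate the two when they are affine in fixed features with a full-dimensional density. Learned and low-dimensional features were left open. We remove both assumptions and give exact identifiability criteria, valid against competing networks of any depth, width and architecture. Inputs may have a density, or be produced from one by a network. For trunks without softplus units, including ReLU, tanh, SiLU, GELU and attention networks, a model is identified if and only if the law of $q(X)$ has no atoms. When trunks may contain softplus units, a model is identified if and only if $(\nu(X),\beta(X))$ almost surely avoids all vertical lines and an explicit countable family of rational lines. For every trunk with an atomless feature law, almost every choice of head weights meets this condition. Both criteria extend to gauge-fixed multivariate DER. In a fixed analytic architecture, joint maximum likelihood recovers $\nu$ and $\beta$ at rate $n^{-1/2}$ for almost every true weight vector.

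## 1 Introduction

Deep Evidential Regression (Amini et al., 2020) trains one network to output a Normal-Inverse-Gamma prior, and reads aleatoric and epistemic uncertainty from its parameters. The ratio of the aleatoric to the epistemic variance is the evidence $\nu$. At any single input, $\nu$ can be changed arbitrarily without changing the predictive distribution (Meinert et al., 2023; Jürgens et al., 2024).

Anonymous (2027) observed that the architecture can forbid such changes. Their Theorem 3.3 identifies softplus-affine heads that are not both constant. It assumes that all competing models share one frozen feature map, and that the features have a density which is positive on an open set. DER is normally trained end to end, and the density condition fails for an ordinary trunk with more features than inputs. That paper names the density condition as a limitation and joint feature learning as an open question.

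Universal approximation suggests a negative answer, because a free trunk can approximate every refactoring of the predictive. Identifiability, however, concerns exact equality. To realize a refactoring exactly, a trunk must invert the softplus link. We show that standard components can do so only in a short list of cases.

The contributions are:

- **Exact boundaries under joint learning.** We give necessary and sufficient conditions for identifiability among all softplus-free networks (Theorem 3.1) and among all networks (Theorem 3.2). The first contains the fixed-feature theorem as a special case. Neither needs a feature density or a bound on the competitor's size.
- **Generic heads, global evidence and multivariate outputs.** Almost every per-input head is identified (Corollary 3.3). The scaling orbit of a global-evidence model disappears for softplus-free trunks, and survives exactly at rational multiples for softplus trunks (Corollary 3.4). The criteria carry over to multivariate DER (Theorem 3.5).
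- **Recovery from samples.** Joint maximum likelihood generically recovers the evidential parameters at the parametric rate (Theorem 4.1).

Section 2 fixes the setting, Sections 3 and 4 state the results, and Appendices B–D contain the full proofs.

## 2 Problem and Prior Work

### 2.1 DER parameterization

Put $s(t)=\log(1+e^t)$ and $c(t)=1+1/t$. A *model* consists of measurable functions $\gamma$ and $\alpha>1$ together with two heads

$$\nu=s(f)+\epsilon_\nu,\qquad \beta=s(g)+\epsilon_\beta. \tag{1}$$

The offsets $\epsilon_\nu,\epsilon_\beta\in[0,1)$ are fixed and common to all models. They are zero in the fixed-feature theorem and are often small and positive in implementations.

The predictive at $x$ is Student-$t$ with location $\gamma(x)$, degrees of freedom $2\alpha(x)$ and squared scale $q(x)/\alpha(x)$, where

$$q=\beta\,c(\nu). \tag{2}$$

A Student-$t$ law in any dimension determines its location, scale and degrees of freedom (Anonymous, 2027, Lemma C.1). Two models therefore have the same predictive exactly when they have the same $(\gamma,\alpha,q)$.

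### 2.2 Trunk regimes and identifiability target

**Definition 2.1** (Networks). The class $\mathcal N$ consists of the maps between Euclidean spaces computed by finite acyclic graphs with real constants and the gates

$$+,\quad\times,\quad 1/t,\quad |t|^{1/k}\ (k\in\mathbb N),\quad \mathbf 1[t>0],\quad \exp,\quad\sin,\quad\arctan,\quad\operatorname{erf},\quad s,$$

with the convention $1/0=0$. The subclass $\mathcal N_0$ of *softplus-free* networks consists of the maps computable without the gate $s$.

The class $\mathcal N_0$ contains fully connected, convolutional, residual and attention networks with ReLU, ELU, tanh, sigmoid, SiLU or GELU activations, as well as max-pooling, softmax and layer normalization. It also contains Mish, since $\tanh s(t)$ is rational in $e^t$. The class $\mathcal N$ adds softplus and shifted-softplus activations, log-sigmoid and log-sum-exp.

A model *belongs to* $\mathcal C\in\{\mathcal N_0,\mathcal N\}$ if $f,g\in\mathcal C$. The output softplus in (1) is present in both cases.

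**Definition 2.2** (Inputs). The input law $P_X$ is *$\mathcal C$-generated* if it is a countable sum of pushforwards $(G_l)_\#P_l$, where $G_l\in\mathcal C$ and $P_l$ is a finite measure with a Lebesgue density on some $\mathbb R^{m_l}$.

Examples include all laws with a density, densities on spheres or on finite unions of subspaces, mixed discrete and continuous inputs, and outputs of generator networks with low-dimensional latent variables. Some restriction is necessary, since a law concentrated on the hypersurface $\{q_1=q_2\}$ cannot distinguish the two products.

A model is **identified in** a class if every model of that class with the same predictive $P_X$-a.e. has the same $(\nu,\beta)$ $P_X$-a.e. The target is this pair of functions, rather than the network weights.

### 2.3 Prior work and positioning

Table 1: Results on the uniqueness of evidential parameters.

| Work or result | Setting | Conclusion |
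|---|---|---|
| Meinert et al. (2023); Jürgens et al. (2024) | Unrestricted outputs | Not identified |
| Meinert & Lavin (2021) | Evidence tied to degrees of freedom | Identified by the constraint |
| Anonymous (2027), Theorems 3.1–3.2 | Global $\nu$ | Identified iff the $\beta$-class has no two distinct proportional members |
| Anonymous (2027), Theorems 3.3, 3.5 | Affine heads, fixed features with a density | Identified unless both heads are constant |
| Theorem 3.1 | All softplus-free networks | Identified iff $q(X)$ is atomless |
| Theorem 3.2 | All networks, zero offsets | Identified iff no exceptional line has positive mass |

**Other responses to the ambiguity.** Wang (2026a) selects one point of each orbit by minimizing a divergence to a prior. Wang (2026b) adds an independently measured aleatoric target. Both supply information beyond the predictive. Whether evidential uncertainty is faithful is a separate question (Bengs et al., 2023; Wizgall et al., 2026), which we do not address.

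**Identifiability of network weights.** Fefferman (1994) and Vlačić & Bölcskei (2019) recover a network from its input–output map using complex singularities. Our problem is to recover two outputs from one nonlinear combination of them. Yamins & Nayebi (2026, Appendix A.10.5) record a nested softplus identity that gives the case $\rho=1$ of Lemma B.7.

**Differential algebra.** Lemma B.2 is a form of the structure theorems of Risch (1979) and Rothstein & Caviness (1979). We prove the version needed by the method of Ax (1971) and Rosenlicht (1976), and claim no novelty for it. Marcotte & Bruna (2026) use Ax's theorem for interpolation by attention networks. The new steps here are a positivity argument that determines the form of every softplus output (Lemma B.4), and the resulting classification of equivalent heads (Proposition B.6).

## 3 Theory

### 3.1 Scalar identifiability

**Theorem 3.1** (Softplus-free trunks). *Let $P_X$ be $\mathcal N_0$-generated.*

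*(a) A model in $\mathcal N_0$ is identified in $\mathcal N_0$ if and only if the law of $q(X)$ has no atoms.*

*(b) Suppose $X=G(Z)$ with $G\in\mathcal N_0$, where $Z$ has a density that is positive a.e. on a connected open set $O$ and zero elsewhere. Consider the models in $\mathcal N_0$ for which $f\circ G$ and $g\circ G$ are locally Lipschitz on $O$. Such a model is identified among them if and only if its two heads are not both a.e. constant.*

The criterion in (a) depends only on the predictive. Part (b) covers ordinary end-to-end DER with, for example, a ReLU trunk, even when that trunk is constant on part of the input space.

To recover Theorem 3.3 of Anonymous (2027), apply (b) to the fixed feature vector conditioned on a ball where its density is positive. Affine functions that agree on a ball have equal coefficients.

One softplus unit in the trunk changes the answer. If $g'=g+\log2+s(g-\log 2)$, then $s(g')=2s(g)$. Hence the pairs $(\nu,\beta)=(1/3,\,s(g))$ and $(1,\,s(g'))$ have the same product (2). There are also examples with nonconstant evidence, such as $(\nu,\,2\nu+1)$ and $(2\nu,\,2\nu+2)$. In these examples each pair moves along a line, and this turns out to be the only obstruction.

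**Definition 3.1** (Exceptional lines). A line in the $(\nu,\beta)$-plane is *exceptional* if it is vertical, $\nu=\text{const}$, or has the form

$$\beta=\lambda\nu+\mu,\qquad \lambda,\mu\in\mathbb Q,\quad\lambda>0,\quad\mu\ge0,\quad\mu\ne\lambda.$$

**Theorem 3.2** (Arbitrary trunks). *Let $P_X$ be $\mathcal N$-generated. A model in $\mathcal N$ is identified in $\mathcal N$ if the law of $(\nu(X),\beta(X))$ gives mass zero to every exceptional line. With zero offsets, this condition is also necessary.*

*Proof sketch.* Near almost every input, the nodes of two competing networks lie in a tower of fields with algebraically independent generators. Positivity of softplus forces every nonconstant head to be affine, with rational slope, in the highest generator on which it depends. The identity $q_1=q_2$ becomes an identity between rational functions of one generator, each of degree at most two. Comparing their poles and their behavior at infinity leaves four nonconstant families, all on exceptional lines. Each family requires an affine relation between two softplus outputs that no softplus-free trunk can produce. Appendix B gives the details. □

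The list of gates cannot include an unrestricted logarithm. With it, $s^{-1}(y)=\log(e^y-1)$ is available. Every model is then equivalent to one with heads $\nu+1$ and $q/c(\nu+1)$.

**Corollary 3.3** (Almost every head). *Let $P_X$ be $\mathcal N$-generated, and let $\phi\in\mathcal N$ be any trunk for which $\phi(X)$ has no atoms. For Lebesgue-a.e. $(u,d,w,b)$, the model with $f=u^\top\phi+d$ and $g=w^\top\phi+b$ is identified in $\mathcal N$.*

Anonymous (2027) noted that joint training can destroy scale-separation, their condition for global evidence. The next result says exactly which rescalings appear.

**Corollary 3.4** (The scaling orbit). *Let $P_X$ be $\mathcal C$-generated and $g\in\mathcal C$, and suppose the law of $g(X)$ is not purely atomic. Then*

$$\{\rho>0:\ \rho\,s(g)=s(g')\ P_X\text{-a.e. for some }g'\in\mathcal C\}=\begin{cases}\{1\},&\mathcal C=\mathcal N_0,\\ \mathbb Q_{>0},&\mathcal C=\mathcal N.\end{cases}$$

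### 3.2 Multivariate gauge-fixing

For targets in $\mathbb R^D$, take a Normal-Inverse-Wishart head $(\mu_0,\kappa,\Psi,\nu_W)$ with $\nu_W>D-1$. Its predictive is Student-$t$ with location $\mu_0$, degrees of freedom $\nu_t=\nu_W-D+1$ and scale matrix $\Lambda=c(\kappa)\Psi/\nu_t$.

We use the gauge of Anonymous (2027). Fix a positive function $\Gamma$ on positive-definite matrices that is homogeneous of degree one, and write $\Psi=\psi S$ with $\Gamma(S)=1$.

**Theorem 3.5** (Multivariate identifiability under joint learning). *Let $\kappa=s(f)+\epsilon_\nu$ and $\psi=s(g)+\epsilon_\beta$, and let $\mu_0,\nu_W,S$ be measurable. The predictive determines $\mu_0,\nu_W,S$. Theorems 3.1 and 3.2 and Corollary 3.3 hold with $(\kappa,\psi)$ in place of $(\nu,\beta)$.*

## 4 Recovery from Samples

Fix an architecture with weights $\theta=(\vartheta,u,d,w,b)\in\mathbb R^p$, trunk $\phi_\vartheta\in\mathcal N$ and preactivations $f_\theta=u^\top\phi_\vartheta+d$, $g_\theta=w^\top\phi_\vartheta+b$. The vector $\vartheta$ also holds the weights of the $\gamma$ and $\alpha$ heads.

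**Theorem 4.1** (Generic parametric rate). *Let $P_X$ be $\mathcal N$-generated with compact support $\mathcal X$. Assume that $(\theta,x)\mapsto(\gamma_\theta,\alpha_\theta,f_\theta,g_\theta)(x)$ is real-analytic near $\mathbb R^p\times\mathcal X$, and that $\phi_\vartheta(X)$ has no atoms for a.e. $\vartheta$.*

*For a.e. $\theta^*$ and every compact $\Theta\ni\theta^*$, a maximum likelihood estimator $\hat\theta_n\in\Theta$ based on $n$ independent samples from the model $\theta^*$ satisfies*

$$\sup_{x\in\mathcal X}\Big(|\nu_{\hat\theta_n}(x)-\nu_{\theta^*}(x)|+|\beta_{\hat\theta_n}(x)-\beta_{\theta^*}(x)|\Big)=O_P(n^{-1/2}).$$

The weights themselves need not be identifiable. Given Corollary 3.3, the proof uses Sard's theorem and the classical likelihood expansion (van der Vaart, 1998, Chapter 5).

**No uniformity over architectures.** Take a model with continuous heads on a compact $\mathcal X$. The heads $\nu+1$ and $q/c(\nu+1)$ give the same predictive. Their preactivations are continuous, so they are uniform limits of ReLU or tanh networks (Leshno et al., 1993). For each $n$, there are therefore models whose sample laws are arbitrarily close in total variation while their evidence differs by almost one everywhere. No estimator of $\nu$ is uniformly consistent over networks of unbounded size.

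## 5 Conclusion

The identifiability of softplus evidential heads requires neither frozen features nor a feature density. With softplus-free trunks, ambiguity occurs only where both heads are constant. With softplus trunks, it occurs only along exceptional lines. In particular, vanilla DER with a jointly trained ReLU trunk is identifiable at the population level under the conditions of Theorem 3.1.

**Limitations and open questions.** The results concern exact arithmetic and population laws, and they do not imply that the identified uncertainty is faithful. The necessity statements allow the competitor to be larger than the given network. Theorem 4.1 concerns global maximizers of the unregularized likelihood in a well-specified analytic model, and its constant is not explicit. Rates for ReLU trunks, and the growth of the constant with network size, remain open.

## A Symbol Map

| Symbol | Meaning |
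|---|---|
| $s,\ c,\ q$ | Softplus; $c(t)=1+1/t$; the product $\beta c(\nu)$ |
| $f,\ g$ | Preactivations of $\nu$ and $\beta$ |
| $\mathcal N,\ \mathcal N_0$ | All networks; softplus-free networks |
| $K_j,\ z_j$ | Fields and generators of a tower |
| $\ell_j,\ y_j=e^{\ell_j}$ | Logarithm and exponential attached to step $j$ |
| $\hat h$ | The lift of $h$ to independent variables |

## B Full Proofs: Scalar Identifiability

We use two published facts.

**(F1)** A nonzero real-analytic function on a connected open subset of $\mathbb R^m$ has a Lebesgue-null zero set (Mityagin, 2020).

**(F2)** Let $K\supseteq\mathbb C$ be a field, let $u_0,\dots,u_k\in K^\times$ and $v\in K$, and let $c_0,\dots,c_k\in\mathbb C$ be linearly independent over $\mathbb Q$. If $\sum_l c_l\,du_l/u_l+dv=0$ in the module of Kähler differentials $\Omega_{K/\mathbb C}$, then all $u_l$ and $v$ lie in $\mathbb C$ (Rosenlicht, 1976, Proposition 4).

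### B.1 From networks to towers

Fix $x_0\in\mathbb R^m$. Let $M$ be the fraction field of the ring of complex-valued analytic germs at $x_0$. A *real germ* is a real-valued analytic germ.

A *tower* is a chain $K_0\subset\dots\subset K_n\subset M$ of the following kind. The field $K_0$ is the algebraic closure of $\mathbb C(x_1,\dots,x_m)$ in $M$. The field $K_j$ is the algebraic closure of $K_{j-1}(z_j)$ in $M$. The generator $z_j$ is transcendental over $K_{j-1}$ and has one of the forms below, for a real germ $a=a_j\in K_{j-1}$.

| Type | $z_j$ | Requirement | $\ell_j$ | $y_j=e^{\ell_j}$ |
|---|---|---|---|---|
| E | $e^a$ | none | $a$ | $z_j$ |
| L | $s(a)$ | $e^a\in K_{j-1}$ | $z_j$ | $1+e^a$ |
| T | $e^{\mathrm ia}$ | none | $\mathrm ia$ | $z_j$ |
| T | $\arctan a$ | none | $2\mathrm iz_j$ | $(1+\mathrm ia)/(1-\mathrm ia)$ |
| G | $\int_0^ae^{-t^2}dt$ | $e^{-a^2}\in K_{j-1}$ | undefined | undefined |

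We write $\mathsf E,\mathsf L,\mathsf T,\mathsf G$ for the corresponding index sets. Each $K_j$ is stable under the partial derivatives $\partial_k$. The elements $x_1,\dots,x_m,z_1,\dots,z_n$ form a transcendence basis of $K_n$ over $\mathbb C$.

**Lemma B.1** (Regular set). *For a network graph on $\mathbb R^m$, there is an open set $U$ with null complement on which every node is analytic. At each point of $U$, the germs of all nodes lie in one tower. If the graph has no softplus gate, the tower can be chosen with $\mathsf L=\emptyset$.*

*Proof.* Start from $U=\mathbb R^m$ and process the nodes in order. Only reciprocals, roots and steps can fail to preserve analyticity. Let $v$ be the input of such a gate. On a component of $U$ where $v\equiv0$, the output is constant. From every other component, delete the zero set of $v$, which is relatively closed and is null by (F1). This constructs $U$.

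Fix $x_0\in U$ and process the nodes again. Sums, products and reciprocals stay in the current field. Steps are locally constant. Roots are algebraic over the current field and hence belong to it. For the remaining gates, with input $a$, adjoin:

- $e^a$ for $\exp$, $e^{\mathrm ia}$ for $\sin$, and $\arctan a$ for $\arctan$;
- $e^{-a^2}$ and then $\int_0^ae^{-t^2}dt$ for $\operatorname{erf}$;
- $e^a$ and then $s(a)$ for softplus.

Skip any germ already present. Every other germ is transcendental, because the current field is algebraically closed in $M$. □

Appending affine, exponential or softplus gates does not change $U$.

Given finitely many networks and a law $P_X=\sum_l(G_l)_\#P_l$, apply Lemma B.1 to their compositions with each $G_l$. A *cell* is a component $V$ of the resulting regular set with $P_l(V)>0$. On a cell we write $h$ for $h\circ G_l$.

There are countably many cells, and they carry all the mass. By (F1), an analytic identity that holds on a subset of a cell with positive $P_l$-measure holds on the whole cell.

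### B.2 The form of a softplus output

**Lemma B.2** (Structure lemma). *If $h$ is a real germ with $h,e^h\in K_n$, then*

$$h=C+\sum_{j\in\mathsf E\cup\mathsf L}r_j\ell_j,\qquad C\in\mathbb R,\quad r_j\in\mathbb Q. \tag{3}$$

*Proof.* The $K_n$-space $\Omega_{K_n/\mathbb C}$ has basis $dx_1,\dots,dx_m,dz_1,\dots,dz_n$. Let $\iota_k$ denote contraction with $\partial_k$, so that $\iota_k(u\,dv)=u\,\partial_kv$. The common kernel $N$ of $\iota_1,\dots,\iota_m$ has dimension $n$.

*Step 1: a basis of $N$.* For $j\notin\mathsf G$, put $\omega_j=dy_j/y_j-d\ell_j$. This form is closed and lies in $N$. For $j\in\mathsf G$, put $w_j=e^{-a_j^2}$ and

$$\xi_j=\frac{dw_j}{w_j}+d(a_j^2),\qquad \omega_j=dz_j-w_j\,da_j-z_j\xi_j.$$

Both lie in $N$, and $\xi_j$ is closed. Since $z_j$ is transcendental, $a_j$ is nonconstant, so $\xi_j\ne0$ by (F2). From $dw_j\wedge da_j=w_j\,\xi_j\wedge da_j$ we obtain

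$$d\omega_j=\xi_j\wedge\omega_j\qquad(j\in\mathsf G).$$

Thus $\iota_k\,d\omega_j=0$ for all $j$ and $k$. Each $\omega_j$ is a nonzero multiple of $dz_j$ plus a combination of the $dx_k$ and the $dz_l$ with $l<j$. Hence $\omega_1,\dots,\omega_n$ is a basis of $N$.

*Step 2: the coefficients are constant.* Let $y=e^h$. The closed form $dy/y-dh$ lies in $N$, so it equals $\sum_j\lambda_j\omega_j$ with $\lambda_j\in K_n$. Applying $d$ and then $\iota_k$ gives $\sum_j(\partial_k\lambda_j)\omega_j=0$. Therefore every $\lambda_j$ lies in $\mathbb C$.

*Step 3: type G does not contribute.* Applying $d$ now gives $\sum_{j\in\mathsf G}\lambda_j\,\xi_j\wedge\omega_j=0$. Suppose $j\in\mathsf G$ is largest with $\lambda_j\neq0$. The form $\xi_j$ involves only the $dx_k$ and the $dz_l$ with $l<j$. The part of the sum containing $dz_j$ is therefore $\lambda_j\,\xi_j\wedge dz_j\ne0$, a contradiction. Consequently

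$$\frac{dy}{y}-\sum_{j\notin\mathsf G}\lambda_j\frac{dy_j}{y_j}=d\Big(h-\sum_{j\notin\mathsf G}\lambda_j\ell_j\Big). \tag{4}$$

*Step 4: rationality.* Choose a $\mathbb Q$-basis $c_0=1,c_1,\dots,c_k$ of the $\mathbb Q$-span of $1$ and the $\lambda_j$. Write $\lambda_j=\sum_lr_{jl}c_l$, and let $R$ be a common denominator of the $r_{jl}$. Put

$$u_0=y^R\prod_{j\notin\mathsf G}y_j^{-Rr_{j0}},\qquad u_l=\prod_{j\notin\mathsf G}y_j^{-Rr_{jl}}\quad(l\ge1).$$

By (4), $\sum_lc_l\,du_l/u_l$ is exact. By (F2), $u_0=\exp\big(R(h-\sum_jr_{j0}\ell_j)\big)$ is constant. Hence $h-\sum_jr_{j0}\ell_j$ is constant. Taking real parts removes the terms of type T and gives (3). □

Call a real germ $h$ with $h,e^h\in K_n$ an *exponent*. We lift exponents to functions of independent variables $\tau\in\mathbb R^{\mathsf E}$. Given an expansion (3), set $\hat h=C+\sum_jr_j\hat\ell_j$, where recursively

$$\hat\ell_j=\tau_j\quad(j\in\mathsf E),\qquad \hat\ell_j=s(\hat a_j)\quad(j\in\mathsf L).$$

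For $j\in\mathsf L$ we use a fixed expansion of $a_j$, obtained by applying Lemma B.2 to $K_{j-1}$. Then $\hat\ell_j$ depends only on the $\tau_l$ with $l\le j$. The substitution $\tau_j=\ell_j(x)$, $j\in\mathsf E$, turns $\hat h$ into $h$.

**Lemma B.3** (Transfer). *Let $h_1,\dots,h_k$ be exponents and let $P$ be a real polynomial. If $P(e^{h_1},\dots,e^{h_k})=0$, then $P(e^{\hat h_1},\dots,e^{\hat h_k})=0$ on all of $\mathbb R^{\mathsf E}$.*

*Proof.* Use the coordinates $\zeta_j=e^{\tau_j}$ on the positive orthant. Each $e^{\hat h}$ is built from the $\zeta_j$ and positive constants by products, rational powers and adding $1$. Thus $W=P(e^{\hat h_1},\dots,e^{\hat h_k})$ is analytic on the orthant and algebraic over $\mathbb R(\zeta)$.

Suppose $W\not\equiv0$. Analytic functions on the orthant form an integral domain. After dividing out a power of $W$, we get an identity $\sum_lp_l(\zeta)W^l=0$ with polynomial coefficients and $p_0\ne0$. Substitute $\zeta_j=z_j(x)$. Then $W$ vanishes, so $p_0\big((z_j)_{j\in\mathsf E}\big)=0$. This contradicts algebraic independence. □

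**Lemma B.4** (Leading generator). *Let $f$ be a nonconstant real germ with $f,e^f,s(f)\in K_n$. Then*

$$s(f)=rz_j+A\qquad\text{for some } j\in\mathsf L,\quad r\in\mathbb Q\setminus\{0\},\quad A\in K_{j-1}.$$

*Proof.* Both $f$ and $h=s(f)$ are exponents, and $e^h=1+e^f$. By Lemma B.3, $\hat h=s(\hat f)>0$ on $\mathbb R^{\mathsf E}$.

Since $h$ is nonconstant, its expansion (3) has a largest index $j$ with $r_j\ne0$. If $j\in\mathsf E$, then $\hat h$ equals $r_j\tau_j$ plus a function of earlier variables, so it takes negative values. Hence $j\in\mathsf L$ and $\ell_j=z_j$. All other terms of (3) lie in $K_{j-1}$. □

The index $j$ is the least one with $s(f)\in K_j$. We call it the *level* of $s(f)$, and also of $s(f)$ plus a constant. Constants have level $0$.

**Lemma B.5** (Rigidity without softplus). *Let $f,f'$ be exponents in a tower with $\mathsf L=\emptyset$, with $f$ nonconstant. If $s(f')=\rho\,s(f)+\eta$ for some $\rho\in\mathbb Q_{>0}$ and $\eta\in\mathbb R$, then $\rho=1$ and $\eta=0$.*

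*Proof.* Write $\rho=p/k$. Applying Lemma B.3 to $(1+e^{f'})^k=e^{k\eta}(1+e^f)^p$ gives $s(\hat f')=\rho\,s(\hat f)+\eta$. Both lifts are affine, and $\hat f$ is nonconstant. Restricting to a line on which $\hat f=t$ yields

$$s(at+b)=\rho\,s(t)+\eta\qquad(t\in\mathbb R).$$

The right side is strictly increasing, so $a>0$. Letting $t\to-\infty$ gives $\eta=0$, and then $e^{at+b}\sim\rho e^t$, so $a=1$. Letting $t\to+\infty$ gives $\rho=a=1$. □

### B.3 Classification of equivalent heads

**Proposition B.6.** *Let $(\nu_1,\beta_1)$ and $(\nu_2,\beta_2)$ be the heads of two models in $\mathcal N$. Suppose that on a cell $q_1\equiv q_2$ and the two pairs are not identical. Then either all four heads are constant on the cell, or one of the following holds there, possibly after exchanging the models. The numbers $\rho,\lambda,\lambda_i,\mu$ are positive rationals.*

| Case | Location of the heads | Relation between nonconstant functions |
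|---|---|---|
| 1 | $\nu_1,\nu_2$ constant | $\beta_2=\rho\beta_1$, $\ \rho\ne1$ |
| 2 | $\nu_1$ constant, $\ \beta_2=\lambda\nu_2$ | $1+\nu_2=\rho\beta_1$ |
| 3 | $\beta_i=\lambda_i\nu_i$ for $i=1,2$ | $1+\nu_2=\rho(1+\nu_1)$, $\ \rho\ne1$ |
| 4 | $\beta_1=\lambda\nu_1+\mu$, $\ \beta_2=\mu\nu_2+\lambda$ | $\nu_2=\rho\nu_1$, $\ \rho=\lambda/\mu\ne1$ |

*In particular, each pair maps the cell into an exceptional line. If both models and the input map $G_l$ are softplus-free, all four heads are constant on the cell.*

*Proof.* By analyticity it suffices to work with germs at one point. Take a tower containing the four preactivations, their exponentials and the four heads. Suppose some head is nonconstant. Let $j$ be the largest of the four levels, and put $z=z_j$ and $K=K_{j-1}$. By Lemma B.4,

$$\beta_i=a_iz+A_i,\qquad\nu_i=b_iz+B_i,\qquad a_i,b_i\in\mathbb Q,\quad A_i,B_i\in K,$$

and the four slopes are not all zero. Since $z$ is transcendental over $K$, we may regard $q=\beta_i+\beta_i/\nu_i$ as a rational function of $z$. Each model has exactly one of five patterns.

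| Pattern | Slopes | Behavior of $q$ in $K(z)$ |
|---|---|---|
| O | $a=b=0$ | Lies in $K$ |
| I | $a=0,\ b\ne0$ | Not in $K$; has value $\beta$ at $\infty$ |
| II | $a\ne0,\ b=0$ | Polynomial of degree one, slope $a\,c(\nu)$ |
| III | $ab\ne0,\ \beta=(a/b)\nu$ | Polynomial of degree one, slope $a$ |
| IV | $ab\ne0,\ \beta\ne(a/b)\nu$ | Poles exactly at $\infty$ and at the root of $\nu$ |

The two models have the same pattern, except that II may be paired with III. The pair (O, O) is excluded by the choice of $j$.

*(I, I).* Evaluation at $\infty$ gives $\beta_1=\beta_2$. Since $c$ is injective, the pairs are identical, contrary to assumption.

*(II, II).* Put $\rho=a_2/a_1$. Equality of slopes gives $c(\nu_1)=\rho\,c(\nu_2)$. Thus $\rho>0$ and $\beta_2=\rho\beta_1$. Because the pairs differ, $\rho\ne1$.

Suppose that $\nu_1,\nu_2$ are not both constant, and let $j'$ be the larger of their levels. By the relation $c(\nu_1)=\rho\,c(\nu_2)$, one of them lies in $K_{j'-1}$ only if the other does. By Lemma B.4, both therefore have degree one in $z_{j'}$. Evaluating the relation at $z_{j'}=\infty$ gives $1=\rho$, a contradiction. This is Case 1.

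*(II, III).* Equality of slopes gives $c(\nu_1)=a_2/a_1$, so $\nu_1$ is constant. With $\lambda=a_2/b_2$ we have $\beta_2=\lambda\nu_2$ and $\lambda(1+\nu_2)=c(\nu_1)\beta_1$. This is Case 2, with $\rho=b_2/a_1$.

*(III, III).* With $\lambda_i=a_i/b_i$ we have $\lambda_1(1+\nu_1)=\lambda_2(1+\nu_2)$. If $\lambda_1=\lambda_2$, the pairs are identical. Otherwise this is Case 3.

*(IV, IV).* The polynomials $\nu_1,\nu_2$ have the same root, so $\nu_2=\rho\nu_1$ with $\rho=b_2/b_1$. Again $\rho\ne1$. Clearing denominators gives

$$\rho\,\beta_1(1+\nu_1)=\beta_2(1+\rho\nu_1).$$

The polynomials $1+\nu_1$ and $1+\rho\nu_1$ are coprime in $K[z]$. Hence $\beta_1=\mu(1+\rho\nu_1)$ with $\mu\in K$. Comparing slopes gives $\mu=a_1/(\rho b_1)\in\mathbb Q$. With $\lambda=\rho\mu$ we obtain $\beta_1=\lambda\nu_1+\mu$ and $\beta_2=\lambda(1+\nu_1)=\mu\nu_2+\lambda$. This is Case 4.

In all cases the rational coefficients are positive because the heads are positive.

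Finally, suppose the networks are softplus-free. The preactivations and their exponentials then also lie in a tower with $\mathsf L=\emptyset$. By (1), each relation in the last column of the statement has the form treated in Lemma B.5. That lemma excludes Cases 1, 3 and 4, where $\rho\ne1$. In Case 2 it forces $\rho=1$ and $\epsilon_\beta=1+\epsilon_\nu$, which is impossible for offsets in $[0,1)$. □

The next lemma supplies the networks for the converse.

**Lemma B.7** (Rational rescaling). *For $\rho\in\mathbb Q_{>0}$ and $\eta\ge0$, there is a network $T_{\rho,\eta}$ built from affine maps and softplus units such that $s(T_{\rho,\eta}(t))=\rho\,s(t)+\eta$ for all real $t$.*

*Proof.* Write $\rho=p/k$ and $Y=e^{\rho s(t)+\eta}$. We must compute $\log(Y-1)$. We have

$$Y-1=\frac{Y^k-1}{\sum_{l=0}^{k-1}Y^l}=\frac{(e^{k\eta}-1)+e^{k\eta}\sum_{l=1}^p\binom pl e^{lt}}{\sum_{l=0}^{k-1}e^{l(\rho s(t)+\eta)}}.$$

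Omit the term $e^{k\eta}-1$ if $\eta=0$. The numerator and denominator are then sums of exponentials of affine functions of $t$ and $s(t)$. Their logarithms are obtained by repeated use of $\log(e^a+e^b)=a+s(b-a)$. □

### B.4 Proofs of the scalar results

The indicator of the zero set of a network $h$ is $1-\mathbf 1[h>0]-\mathbf 1[-h>0]$. We may therefore switch between two networks on such a set without leaving $\mathcal N_0$ or $\mathcal N$.

**Proof of Theorem 3.1(a).** Suppose $q(X)$ has no atoms, and take a competitor with the same predictive. The two products agree on every cell. If the heads differed on a cell, Proposition B.6 would make $q$ constant there, producing an atom. Hence the model is identified.

Conversely, suppose $q(X)$ has an atom $q_0$. Then $q\equiv q_0$ on some cell. Compare the model with the constant model whose preactivations are the values $(f_0,g_0)$ at one point of that cell. By Proposition B.6, $(f,g)\equiv(f_0,g_0)$ on the cell.

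The set $B=\{f=f_0,\ g=g_0\}$ thus has positive probability. Let $\nu_0$ be the evidence on $B$. On $B$, replace the heads by the constants $\nu_0+1$ and $q_0/c(\nu_0+1)$. Both values increase, so they remain above the offsets. This gives a different model in $\mathcal N_0$ with the same predictive. □

**Proof of Theorem 3.1(b).** Take two such models with the same predictive, and put $\Delta=(f_1-f_2,\ g_1-g_2)\circ G$. The cells cover $O$ up to a null set. On each cell, either $\Delta=0$ or all four preactivations are constant. Thus $\Delta$ has zero derivative a.e. on $O$. It is locally Lipschitz and $O$ is connected, so $\Delta$ is constant.

If $\Delta\ne0$, the second alternative holds on every cell. The same argument then shows that $f_1\circ G$ and $g_1\circ G$ are constant on $O$. Conversely, a model with two constant heads is not identified, by the replacement used in part (a). □

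**Proof of Theorem 3.2.** If a competitor with the same predictive has different heads, they differ on some cell. By Proposition B.6, the given model maps that cell into one exceptional line. That line then has positive mass. This proves sufficiency.

For necessity, let the offsets be zero and suppose an exceptional line has positive mass. Its preimage $B$ under $(\nu,\beta)$ is the zero set of a network in $\mathcal N$. On $B$, make the following replacement.

| Line | $\nu'$ | $\beta'$ | Common product |
|---|---|---|---|
| $\nu=\nu_0$ | $c^{-1}(2c(\nu_0))$ | $\beta/2$ | $c(\nu_0)\beta$ |
| $\beta=\lambda\nu$ | $2\nu+1$ | $\lambda\nu+\lambda/2$ | $\lambda(1+\nu)$ |
| $\beta=\lambda\nu+\mu$, $\ 0<\mu\ne\lambda$ | $(\lambda/\mu)\nu$ | $\lambda\nu+\lambda$ | $(1+\nu)(\lambda\nu+\mu)/\nu$ |

By Lemma B.7, each new head is the softplus of a network in $\mathcal N$. The product is unchanged, and $\nu'\ne\nu$ throughout $B$. □

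**Proof of Corollary 3.3.** Take the cells of $\phi$. On each cell $V$ the map $\phi$ is nonconstant, since $\phi(X)$ has no atoms. Choose $u$ and three points of $V$ at which $u^\top\phi$ takes distinct values.

For the weights $(u,d,w,b)=(u,0,u,1)$, the images of these points under $(\nu,\beta)$ lie on a translate of the curve $t\mapsto(s(t),s(t+1))$. Its slope $e(1+e^t)/(1+e^{t+1})$ is strictly decreasing, so the images are not collinear. The determinant testing collinearity of the three images is therefore a nonzero analytic function of $(u,d,w,b)$.

By (F1) and countability of the cells, for a.e. choice of weights no cell is mapped into a line. By (F1) again, every line then has mass zero. Theorem 3.2 applies. □

**Proof of Corollary 3.4.** Suppose $s(g')=\rho\,s(g)$ a.e. Since $g(X)$ is not purely atomic, $g$ is nonconstant on some cell of the pair $(g,g')$. There $s(g)$ and $s(g')$ have the same level. By Lemma B.4, $\rho$ is the ratio of their rational slopes. For $\mathcal C=\mathcal N_0$, Lemma B.5 then gives $\rho=1$. For $\mathcal C=\mathcal N$, every positive rational $\rho$ is attained by $g'=T_{\rho,0}\circ g$. □

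## C Full Proofs: Multivariate Gauge

**Proof of Theorem 3.5.** The reduction is that of Anonymous (2027). The predictive determines $\mu_0$, $\nu_t$ and $\Lambda$, and hence $\nu_W$. Homogeneity of $\Gamma$ gives

$$S=\Lambda/\Gamma(\Lambda),\qquad c(\kappa)\psi=\nu_t\,\Gamma(\Lambda).$$

Conversely, $\mu_0$, $\nu_W$, $S$ and $c(\kappa)\psi$ determine the predictive. The remaining question is whether $c(\kappa)\psi$ determines $(\kappa,\psi)$, which is the problem solved in Appendix B. □

## D Full Proofs: Recovery

**Proof of Theorem 4.1.** Define the smooth maps

$$F(\theta)=(\gamma_\theta,\alpha_\theta,q_\theta)\in L^2(P_X)^3,\qquad H(\theta)=(\nu_\theta,\beta_\theta)\in C(\mathcal X)^2.$$

Continuous functions that agree $P_X$-a.e. agree on $\mathcal X$.

*Step 1: almost every weight is identified.* Call $\theta$ *good* if $F(\theta')=F(\theta)$ implies $H(\theta')=H(\theta)$. The set of weights that are not good is the projection of a locally closed subset of $\mathbb R^{2p}$. It is therefore $\sigma$-compact and measurable. By Corollary 3.3 and Fubini's theorem, it is null.

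*Step 2: almost every fiber is regular.* Let $r$ be the maximal rank of $dF$. We have $r\geq1$, because $q$ has positive derivative in the bias $b$. Choose a bounded linear map $\Pi$ into $\mathbb R^r$ such that $\Pi F$ has rank $r$ at one point.

Since $\mathcal X$ is compact, $\Pi F$ is analytic. By (F1) it is a submersion outside a null set, so preimages of null sets under $\Pi F$ are null. Its critical values form a null set by Sard's theorem. Thus a.e. $\theta^*$ is good and makes $t^*=\Pi F(\theta^*)$ a regular value. Fix such a $\theta^*$.

*Step 3: charts along the fiber.* The set $Z=\{\theta\in\Theta:F(\theta)=F(\theta^*)\}$ is compact. Near each of its points, choose smooth coordinates $(t,v)$ ranging over a product of balls, with $t=\Pi F(\theta)$.

In such a chart $d(\Pi F)$ has rank $r$ and $dF$ has rank at most $r$. Their kernels therefore coincide, so $F$ depends only on $t$. The derivative $\partial_tF$ is injective, since $\Pi F=t$.

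If $(t,v)$ is good, then $H(t,\cdot)$ is constant. Good points are dense, so by continuity $H$ also depends only on $t$. As $\theta^*$ is good, shrinking the chart gives

$$\|H(t)-H(\theta^*)\|_\infty\le C|t-t^*|. \tag{5}$$

*Step 4: the likelihood in a chart.* Up to a smooth function of $\alpha$, the log-density is

$$-\tfrac12\log q-(\alpha+\tfrac12)\log\Big(1+\frac{(y-\gamma)^2}{2q}\Big).$$

As functions of $y-\gamma$, the scores for $\gamma$, $q$ and $\alpha$ are nonzero and are, respectively, odd, even and bounded, and even and unbounded. They are linearly independent. Together with injectivity of $\partial_tF$, this makes the Fisher information for $t$ positive definite at $t^*$.

On compact parameter sets, the log-density and its first two derivatives are bounded by a multiple of $1+\log(1+y^2)$, which is square-integrable. Let $L_n$ be the average log-likelihood. The central limit theorem gives $\nabla L_n(t^*)=O_P(n^{-1/2})$, and the uniform law of large numbers applies to $\nabla^2L_n$. After shrinking the chart again, there is $\delta>0$ such that, with probability tending to one,

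$$L_n(t)-L_n(t^*)\le|\nabla L_n(t^*)|\,|t-t^*|-\delta|t-t^*|^2 \tag{6}$$

throughout the chart.

*Step 5: conclusion.* Cover $Z$ by finitely many of these charts. The expected log-likelihood is continuous on $\Theta$ and is maximized exactly on $Z$. By the uniform law of large numbers, $\hat\theta_n$ lies in one of the charts with probability tending to one.

In that chart, its coordinate $\hat t_n$ satisfies $L_n(\hat t_n)\ge L_n(t^*)$. By (6), $|\hat t_n-t^*|=O_P(n^{-1/2})$. Inequality (5) completes the proof. □
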